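\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\FOLID}{FOL$_{\mathrm{ID}}$}
\newcommand{\CLKID}{CLKID$^{\omega}$}
\newcommand{\CLKIDN}{CLKID$^{\omega}_{N}$}
\newcommand{\Nat}{\mathit{Nat}}
\newcommand{\rk}{\operatorname{rk}}

\title{Validating Back-links by a Least Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stratulat gave a criterion for validating cyclic pre-proofs of
first-order logic with inductive definitions (\FOLID). It applies to
normalised pre-proofs of the system \CLKIDN{} and compares two
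multisets of atoms along each root-bud path of a non-singleton strongly
connected component. Its soundness proof instantiates derivations,
composes the comparisons along an infinite path, and extracts an
infinitely progressing trace.

We give a short, self-contained proof of the same theorem. As in the
original proof, the comparisons are strict and the multisets are
instantiated member by member with their sequents. We weigh each
counterexample by a natural number and follow a least counterexample
along a single root-bud path. No infinite path or ordinal is needed,
and the only property of the ordering on atoms that we use is
irreflexivity.
\end{abstract}

\section{Introduction}

The system \CLKID{} of Brotherston and Simpson~\cite{B05,BS11} replaces
the induction rules of \FOLID{} by case analysis and cycles. A branch
of a derivation may stop at a \emph{bud}, from which a \emph{back-link}
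points to another node with the same sequent. Such a \emph{pre-proof}
can have a false conclusion. This is excluded by the \emph{global trace
condition}, which requires every infinite path to carry, from some
point on, a trace that progresses infinitely often. For abstract proof
graphs, deciding this condition is PSPACE-complete
(see~\cite{CJPR24}).

Stratulat~\cite{S17} proposed a cheaper sufficient test for the
subsystem \CLKIDN. It attaches a multiset of atoms, called a
\emph{measure}, to each sequent and checks ordering and derivability
constraints on the minimal cycles of a normal form. In~\cite{S18}, he
reduced the test to one constraint for each root-bud path in a
non-singleton strongly connected component (SCC). The main theorem
of~\cite{S18} says that these constraints make all root sequents true.
Its proof, the only one that we know, first shows that root-bud paths
can be instantiated and that the constraints are transitive and stable
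under substitutions. It then builds an infinite sequence of false
instances, finds an infinitely progressing trace, and appeals to the
ordinal argument of~\cite{BS11}. The later description of the
implementation~\cite{S21} relies on~\cite{S17,S18} for soundness.

In this paper, we prove the theorem by examining one finite path. A
true inductive atom has a \emph{rank}, the number of rounds needed to
generate it from the axioms. We weigh a falsified sequent by the sum of
$K^{\mathrm{rank}}$ over its measure, for a large enough constant $K$.
A counterexample to a root sequent propagates to a bud, and hence to a
root again. Either it has left the SCC for good, or the constraint on
the path shows that its weight has dropped. So there is no least
counterexample. We spell out two conventions that~\cite{S18} uses
without stating them in its definitions: the comparison is strict, and
measures are instantiated member by member. The theorem is false if
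either is dropped (Remark~\ref{rem:conventions}).

The ingredients have precedents. Our only lemma, which we prove in
full, is the one-step form of the local soundness argument of
Brotherston and Simpson~\cite{BS11}. Ordering the SCCs by reachability
comes from~\cite{S18}, as does the observation that, up to
instantiation, a traced atom changes only at progress points. Stratulat
has also used the link with well-founded induction to certify cyclic
proofs~\cite{S23}. Ranking functions made of multisets of selected
arguments are used for size-change termination by Ben-Amram and
Codish~\cite{BC08} and by Ben-Amram and Lee~\cite{BL09}. The sum of
powers is the familiar numerical encoding, for multisets of bounded
size, of the ordering of Dershowitz and Manna~\cite{DM79}. Our
contribution is the resulting proof, in which constraints never have to
be instantiated further or composed with each other.

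Section~\ref{sec:calculus} recalls the logic and the inference system.
Section~\ref{sec:criterion} states the criterion, proves it sound, and
compares the proof with the original. Section~\ref{sec:conclusions}
concludes.

\section{The sequent calculus for inductive definitions}
\label{sec:calculus}

\noindent\textbf{Syntax.} We work in a first-order language with
equality in which finitely many predicate symbols are \emph{inductive}
and the others are \emph{ordinary}. We write $\overline t$ for a tuple
of terms, $\equiv$ for syntactic identity, and $E[\sigma]$ for the
result of applying a substitution $\sigma$ to $E$. The inductive
predicates are defined by a finite set of axioms
\begin{equation}\label{eq:axiom}
Q_1(\overline u_1)\wedge\dots\wedge Q_h(\overline u_h)\wedge
P_1(\overline t_1)\wedge\dots\wedge P_l(\overline t_l)
\Rightarrow P(\overline t)\qquad(h,l\geq 0),
\end{equation}
with the $Q_j$ ordinary and $P$ and the $P_j$ inductive. A
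\emph{sequent} $\Gamma\vdash\Delta$ is a pair of finite multisets of
formulas. Its \emph{inductive antecedent atoms} (IAAs) are the atoms in
$\Gamma$ whose predicate is inductive.

\medskip\noindent\textbf{Semantics.} Let $M$ be a structure. Valuations
are defined on all variables and are extended to terms. For each
inductive $P$, put $P^0=\emptyset$. Let $P^{k+1}$ consist of the tuples
$\nu(\overline t)$ given by an axiom~\eqref{eq:axiom} for $P$ and a
valuation $\nu$ that satisfies every $Q_j(\overline u_j)$ and has
$\nu(\overline t_j)\in P_j^k$ for every $j$. These sets increase with
$k$. Since an axiom has finitely many conditions, their unions over
$k\in\mathbb N$ form the least family of relations closed under the
axioms. The structure $M$ is a \emph{standard model} if it interprets
each $P$ as $\bigcup_k P^k$. If $P(\overline t)$ holds under $\rho$ in
a standard model, its \emph{rank} is the positive integer
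\[
\rk_\rho(P(\overline t))=\min\{k\mid\rho(\overline t)\in P^k\}.
\]
The rank depends only on $P$ and on the value $\rho(\overline t)$.

A valuation \emph{falsifies} $\Gamma\vdash\Delta$ if it satisfies all
of $\Gamma$ and none of $\Delta$. In that case every IAA of the sequent
has a rank. A sequent is \emph{true} in $M$ if no valuation falsifies
it.

\subsection{The rules and traces of \CLKIDN}

The system has the axiom, structural, cut, propositional and quantifier
rules of LK, and the axiom $\Gamma\vdash t=t,\Delta$. Its \emph{unfold}
rule derives $\Gamma\vdash P(\overline t)[\sigma],\Delta$ from the
sequents $\Gamma\vdash F[\sigma],\Delta$, where $F$ ranges over the
conditions of~\eqref{eq:axiom}. There are three more rules:
\[
\frac{\Gamma\vdash\Delta}{\Gamma[\delta]\vdash\Delta[\delta]}\;(Subst)
\qquad
\frac{\Gamma[\{x\mapsto u\}]\vdash\Delta[\{x\mapsto u\}]}
     {\Gamma,x=u\vdash\Delta}\;(Gen)
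\qquad
\frac{\text{case distinctions}}{\Gamma,P(\overline t')\vdash\Delta}\;(Case)
\]
In $(Gen)$, the variable $x$ does not occur in $u$. The rule $(Case)$
has one premise
\[
\Gamma,\ \overline t'=\overline t,\
Q_1(\overline u_1),\dots,Q_h(\overline u_h),\
P_1(\overline t_1),\dots,P_l(\overline t_l)\vdash\Delta
\]
for each axiom~\eqref{eq:axiom} for $P$, renamed so that none of its
variables is free in the conclusion. The atoms $P_j(\overline t_j)$ are
the \emph{case descendants} of the \emph{principal} atom
$P(\overline t')$.

\begin{definition}[trace, progress point]\label{def:trace}
A \emph{trace step} from the conclusion of a rule to one of its
premises is a pair $(\tau,\tau')$, where $\tau$ is an IAA of the
conclusion, $\tau'$ is an IAA of the premise, and:
\begin{itemize}[nosep]
\item for $(Subst)$, $\tau\equiv\tau'[\delta]$;
\item for $(Gen)$, $\tau'\equiv\tau[\{x\mapsto u\}]$;
\item for $(Case)$ with $\tau$ principal, $\tau'$ is a case descendant
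  of $\tau$, and the step is called a \emph{progress point};
\item in all other situations, $\tau'\equiv\tau$.
\end{itemize}
A \emph{trace} along a path of a derivation tree chooses an IAA at each
node so that consecutive choices form trace steps.
\end{definition}

The proof below works whether traces link formulas or occurrences of
formulas.

\section{The criterion and its soundness}
\label{sec:criterion}

We first recall the criterion of~\cite{S18}. The whole soundness proof
is in Section~\ref{sec:proof}.

\subsection{Representing normalised pre-proofs as digraphs}

A \emph{pre-proof tree-set} is a finite set of finite derivation trees.
We write $S(N)$ for the sequent at a node $N$. A terminal node is
either a \emph{leaf}, which is the conclusion of a rule without
premises, or a \emph{bud}. Each bud is assigned a \emph{companion},
which is a non-bud node with the same sequent, possibly in another
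tree. The \emph{digraph} of the tree-set has an arrow from each
conclusion to each of its premises, and from each bud to its companion.
Its SCCs are the classes of mutually reachable nodes.

The tree-set is \emph{normalised} if
\begin{enumerate}[label=(N\arabic*),nosep,leftmargin=3.5em]
\item the premise of every $(Subst)$ step is a terminal node;
\item every companion is a root;
\item every bud is the premise of a $(Subst)$ step.
\end{enumerate}
The normal forms of~\cite{S18} have these properties, since they are
obtained by exhaustively applying three operations that remove the
violations of (N1), (N2) and (N3), respectively.

An \emph{rb-path} $[R,\dots,H,B]$ goes from a root $R$ to a bud $B$ of
the same tree. In a normalised tree-set, its last step is its only
$(Subst)$ step, so $S(H)\equiv S(B)[\delta]$ for the substitution
$\delta$ of that step. The sequent $S(H)$ is the \emph{induction
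hypothesis} (IH) of the path. The \emph{cumulative substitution}
$\theta$ is the composition, in order from $R$ to $H$, of the
substitutions $\{x\mapsto u\}$ of its $(Gen)$ steps.

\subsection{Stating the ordering and derivability conditions}

Each sequent $S$ has a \emph{measure} $A_S$, a finite multiset of its
IAAs. Measures are instantiated member by member. That is, for an
rb-path as above,
\begin{equation}\label{eq:measures}
A_{S(R)[\theta]}=A_{S(R)}[\theta],\qquad A_{S(H)}=A_{S(B)}[\delta],
\end{equation}
and distinct members remain distinct members even if they become equal
as formulas. We say that $\beta\in A_{S(H)}$ \emph{derives from}
$\alpha\in A_{S(R)}$ if some trace along $[R,\dots,H]$ starts with
$\alpha$ and ends with $\beta$. (In the words of~\cite{S18}, $\beta$
then also derives from the instance $\alpha[\theta]$.)

Each SCC comes with a strict ordering $<_a$, stable under
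substitutions, on the instances of its IAAs. The next definition
combines Definitions~5 and~6 of~\cite{S18}.

\begin{definition}[discharged IH]\label{def:discharge}
Let $[R,\dots,H,B]$ be an rb-path in a non-singleton SCC $\pi$, with
cumulative substitution $\theta$. Cancel in pairs the atoms common to
$A_{S(R)}[\theta]$ and $A_{S(H)}$, and write
\[
A_{S(R)}=C\uplus X,\qquad A_{S(H)}=D\uplus Y,
\]
where $C[\theta]=D$ is the cancelled part. Then $\pi$ \emph{discharges}
$S(H)$ if this can be done so that:
\begin{enumerate}[label=(\alph*),nosep]
\item for each $\beta\in D$ there is $\alpha\in C$ such that
  $\beta\equiv\alpha[\theta]$ and $\beta$ is the unique member of
  $A_{S(H)}$ that derives from $\alpha$;
\item each $\beta\in Y$ derives from some $\alpha\in X$ with
  $\beta<_a\alpha[\theta]$;
\item the comparison is strict, i.e., $X\neq\emptyset$.
\end{enumerate}
\end{definition}

Clause (c) and member-by-member instantiation are the two conventions
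mentioned in the introduction. In~\cite{S18}, the first is used in
Lemma~4 and the second in Lemma~5. The account in~\cite{S21} states (c)
explicitly and attaches multisets of indexed IAAs to the roots.

\subsection{Proving soundness}
\label{sec:proof}

Fix a standard model.

\begin{lemma}[one step]\label{lem:step}
If $\rho$ falsifies the conclusion of a rule, then there are a premise
and a valuation $\rho'$ falsifying it such that
$\rk_{\rho'}(\tau')\leq\rk_\rho(\tau)$ for every trace step
$(\tau,\tau')$ to that premise. The inequality is strict at progress
points.
\end{lemma}

\begin{proof}
For $(Case)$, let the principal atom $P(\overline t')$ have rank $k+1$.
Take an axiom and a valuation $\nu$ that put $\rho(\overline t')$ in
$P^{k+1}$, with the axiom renamed as in its premise. Let $\rho'$ agree
with $\nu$ on the variables of this axiom and with $\rho$ elsewhere.
These variables are not free in the conclusion, so $\rho'$ falsifies
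that premise and the IAAs of $\Gamma$ keep their ranks. The case
descendants have rank at most $k$.

For the other rules, the following choices give the arguments of
$\tau$ and $\tau'$ the same values, and hence the atoms the same rank.
\begin{itemize}[nosep]
\item For $(Subst)$, put $\rho'(z)=\rho(z[\delta])$ for every variable
  $z$.
\item For $(Gen)$, put $\rho'=\rho$. Since $\rho(x)=\rho(u)$, replacing
  $x$ by $u$ changes the value of no term or formula.
\item For $(\forall R)$ and $(\exists L)$, give the eigenvariables
  values that refute the universal formula or witness the existential
  one. They are not free in the conclusion.
\item Each remaining rule is sound for each fixed valuation, the unfold
  rule because the model satisfies the axioms. So $\rho'=\rho$
  falsifies some premise, and $\tau'\equiv\tau$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}[soundness; {\cite[Theorem~1]{S18}}]\label{thm:soundness}
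Suppose that each non-singleton SCC of a normalised \CLKIDN{} pre-proof
tree-set discharges the IHs of all its rb-paths, in the sense of
Definition~\ref{def:discharge}. Then all root sequents are true in
every standard model.
\end{theorem}

\begin{proof}
Choose an integer $K$ greater than the size of $A_{S(N)}$ for every
node $N$. Let $r(N)$ be the number of nodes reachable from $N$,
including $N$. For $\rho$ falsifying $S(N)$, put
\[
w(N,\rho)=\sum_{\alpha\in A_{S(N)}}K^{\rk_\rho(\alpha)}\in\mathbb N.
\]
Suppose that some root sequent is false. Choose a root $R$ and a
valuation $\rho$ falsifying $S(R)$ so that the pair
$(r(R),w(R,\rho))$ is lexicographically least.

Apply Lemma~\ref{lem:step} repeatedly, starting from $R$ and $\rho$.
The tree is finite and the lemma always supplies a premise, so we stop
at a bud. This gives an rb-path $[R,\dots,H,B]$ whose sequents are
falsified by valuations $\rho,\dots,\rho_H,\rho_B$. The companion $R'$
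of $B$ is a root, and $\rho_B$ falsifies its sequent.

Every node reachable from $R'$ is reachable from $R$. Minimality forces
$r(R')=r(R)$, so the two roots reach the same nodes, and $R'$ reaches
$R$. The rb-path therefore lies in a non-singleton SCC, and its IH is
discharged. Let $\theta,C,X,D,Y$ be as in
Definition~\ref{def:discharge}.

The uniqueness in (a) makes the assignment $\beta\mapsto\alpha$ an
injection from $D$ to $C$. Ranks do not increase along traces, so
\begin{equation}\label{eq:common}
\sum_{\beta\in D}K^{\rk_{\rho_H}(\beta)}\ \leq\
\sum_{\alpha\in C}K^{\rk_\rho(\alpha)}.
\end{equation}

A trace along $[R,\dots,H]$ that starts with $\alpha$ and has no
progress point only undergoes the $(Gen)$ substitutions, so it ends
with $\alpha[\theta]$. As $<_a$ is irreflexive, each trace given by (b)
must have a progress point. Let $m$ be the largest rank under $\rho$ of
a member of $X$, which exists by (c). Then every member of $Y$ has rank
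at most $m-1$ under $\rho_H$, so
\begin{equation}\label{eq:rest}
\sum_{\beta\in Y}K^{\rk_{\rho_H}(\beta)}\ \leq\ |Y|\,K^{m-1}\ <\ K^m\
\leq\ \sum_{\alpha\in X}K^{\rk_\rho(\alpha)}.
\end{equation}

Adding \eqref{eq:common} and \eqref{eq:rest} gives
$w(H,\rho_H)<w(R,\rho)$. Finally, $A_{S(H)}=A_{S(B)}[\delta]$ and ranks
do not increase across the $(Subst)$ step. Hence
\[
w(R',\rho_B)=w(B,\rho_B)\leq w(H,\rho_H)<w(R,\rho),
\]
which contradicts the choice of $R$ and $\rho$.
\end{proof}

\subsection{Discussing the hypotheses}

Nothing in this subsection is needed for Theorem~\ref{thm:soundness}.

\begin{example}\label{ex:swap}
Take the axioms
\[
\Rightarrow\Nat(0),\qquad\Nat(x)\Rightarrow\Nat(sx),\qquad
\Rightarrow G(0,y),\qquad G(y,x)\Rightarrow G(sx,y),
\]
and let $\Nat(t)<_a\Nat(t')$ when $t$ is a proper subterm of $t'$.
Start from $\Nat(x),\Nat(y)\vdash G(x,y)$, with both IAAs as its
measure. Apply $(Case)$ to $\Nat(x)$, then $(Gen)$ and the unfold rule
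on each branch. One branch closes. The other reaches
$\Nat(z),\Nat(y)\vdash G(y,z)$, which is linked back to the root by
$\delta=\{x\mapsto y;y\mapsto z\}$. Here $\theta=\{x\mapsto sz\}$, and
the IH is discharged with $C=D=\{\Nat(y)\}$, $X=\{\Nat(x)\}$ and
$Y=\{\Nat(z)\}$. A counterexample of weight $K^i+K^j$ would give one of
weight at most $K^j+K^{i-1}$.
\end{example}

\begin{remark}[the conventions are necessary]\label{rem:conventions}
Without (c), empty measures would validate every normalised tree-set,
including one that derives a false sequent from itself by $(Subst)$.

For instantiation, use the axioms and ordering of
Example~\ref{ex:swap}. Let $S$ be $\Nat(x),\Nat(y)\vdash x=0$, which is
false in the natural numbers. Weaken $\Nat(y)$ away and apply $(Case)$.
One premise is an axiom. On the other, $(Gen)$ and a cut on $\Nat(sz)$
lead to the IH $\Nat(sz),\Nat(z)\vdash sz=0$, an instance of $S$. The
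other premise of the cut closes by unfolding. Without
\eqref{eq:measures}, we could discharge the IH by giving it the measure
$\{\Nat(z)\}$ and giving $S[\theta]$ the measure $\{\Nat(sz)\}$.

Members must also keep their own traces. In the same derivation, rename
$x$ to $y$ just after the weakening, using a cut on $\exists y\,(x=y)$,
$(\exists L)$ and $(Gen)$. Now $\theta$ sends both $x$ and $y$ to $sz$.
The measure $A_S=\{\Nat(y)\}$, instantiated by~\eqref{eq:measures},
would pass the test if the trace from $\Nat(x)$ were credited to
$\Nat(y)$ because their instances coincide.
\end{remark}

\begin{remark}[identifying equal instances]
The last counterexample reuses the variable $y$. Suppose instead that
the variables introduced by $(Case)$, $(\forall R)$ and $(\exists L)$
are never free earlier on the rb-path. Then equal instances may safely
be identified. Indeed, $\rho_H$ agrees with each earlier valuation on
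the free variables of its sequent, so it satisfies all the equations
used by $(Gen)$. Thus $\rk_\rho(\alpha)=\rk_{\rho_H}(\alpha[\theta])$
for every IAA $\alpha$ of $S(R)$. Inequality~\eqref{eq:common} now
follows from $C[\theta]=D$, and~\eqref{eq:rest} still holds if a trace
starts at another IAA with the same instance.
\end{remark}

The proof used $<_a$ and $\theta$ only to detect progress points. It
therefore also covers the trace-based comparison stated in~\cite{S21},
even for the full system \CLKID. That system has the rule
\[
\frac{\Gamma[\{x\mapsto u;y\mapsto t\}]\vdash\Delta[\{x\mapsto u;y\mapsto t\}]}
{\Gamma[\{x\mapsto t;y\mapsto u\}],\,t=u\vdash\Delta[\{x\mapsto t;y\mapsto u\}]}\;(=L),
\]
whose trace steps have the form
$(F[\{x\mapsto t;y\mapsto u\}],\,F[\{x\mapsto u;y\mapsto t\}])$.

\begin{corollary}\label{cor:orderfree}
Consider a normalised \CLKID{} pre-proof tree-set. Suppose that, for
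each rb-path $[R,\dots,H,B]$ in a non-singleton SCC, we can write
$A_{S(R)}=C\uplus X$ and $A_{S(H)}=A_{S(B)}[\delta]=D\uplus Y$ so that:
\begin{enumerate}[label=(\roman*),nosep]
\item some injection $D\to C$ sends each member to one from which it
  derives;
\item each member of $Y$ derives from a member of $X$ by a trace with a
  progress point;
\item $X\neq\emptyset$.
\end{enumerate}
Then all root sequents are true in every standard model.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:step} holds for $(=L)$ with $\rho'=\rho$, because
$\rho(t)=\rho(u)$. In the proof of Theorem~\ref{thm:soundness},
condition (i) gives~\eqref{eq:common}, and conditions (ii) and (iii)
give~\eqref{eq:rest}. The rest is unchanged.
\end{proof}

\noindent\textbf{Comparison with the proof from~\cite{S18}.} Both
proofs need the content of Lemma~\ref{lem:step}, which enters
\cite{S18} through the appeal to~\cite{BS11}, and both order the SCCs
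by reachability. The original proof also needs:
\begin{itemize}[nosep]
\item that an rb-path remains a derivation after cumulative
  instantiation (its Lemma~3);
\item that ordering-derivability implies a multiset decrease, is stable
  under substitutions, and is transitive (its Lemmas~4 and~5);
\item common false instances of successive IHs and root sequents,
  assembled into an infinite sequence;
\item an infinitely progressing trace along the underlying path, and
  the resulting descent of ordinals.
\end{itemize}
Inequalities \eqref{eq:common} and \eqref{eq:rest} replace all four
items. The reason is that two syntactic comparisons can be chained only
after their middle terms have been instantiated to agree. A weight is a
number, and it passes through $(Subst)$ and the back-link with no such
adjustment.

One could also try to use general results that relate the global trace
condition to size-change termination~\cite{BLO26} or translate cyclic
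proofs into inductive ones~\cite{GO26}. That route would first have to
derive a condition on all infinite paths from
Definition~\ref{def:discharge}, and it would still need
Lemma~\ref{lem:step}.

\section{Conclusions and future work}
\label{sec:conclusions}

The soundness of Stratulat's criterion for normalised \CLKIDN{}
pre-proofs follows from the local soundness of the rules and a
numerical comparison along one rb-path. The ordering on atoms serves
only to certify that certain traces progress, so its transitivity and
stability can be dropped from Theorem~\ref{thm:soundness}.

The argument uses only finite trees and induction on natural numbers.
A natural next step is to formalise it, as the basis of a verified
checker for the criterion.

\end{document}
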